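# When Does Mask Sampling Prevent Memorization? A Sharp Threshold for Learning Debiased Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased network can be debiased by learning a pruning mask while oversampling a few bias-conflicting examples. Oversampled examples are easy to memorize, and Park et al. suggest that resampling the mask at every step helps to prevent this. We ask whether mask sampling has this effect by itself, and answer the question in their linear model with $D$ spurious features. Under cross-entropy it does not: even with $D/\log^5D$ mined examples, the learned mask memorizes them and its test accuracy tends to chance. Under the exponential loss, gradient flow from a keep probability below $1/2$ finds exactly the unbiased subnetwork from $\Theta(\log D)$ examples, with no sparsity penalty. We determine the sharp constant. Both the sampling and the local nature of the search are essential, since deterministic masks and all global minimizers memorize.

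## 1. Introduction

A classifier that has only seen boats on water may learn to recognize water. A common remedy is to collect the few examples on which this shortcut fails and give them more weight. An overparameterized model can defeat the remedy by memorizing those examples [5].

Debiased Contrastive Weight Pruning (DCWP) [1] upweights such examples while training Bernoulli masks on frozen weights. Its authors argue that the sparsity constraint and the resampling of masks guard against memorization. Their theory, however, bounds population errors, in which memorization cannot appear. This leaves a question: *does sampling the mask keep a handful of oversampled examples from being memorized?*

There is reason for doubt. The expected loss is multilinear in the keep probabilities, so its minimum is attained at a deterministic mask. Any benefit must come from the training path. We analyze that path in the model of [1]. For $C\log D\le n\le D/\log^5D$ mined examples and initial keep probability $\pi^0$, the outcomes are as follows.

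| Mask training | Cross-entropy | Exponential loss |
|---|---|---|
| Deterministic soft masks, gradient flow | memorizes | memorizes |
| Sampled masks, global minimizer | memorizes | memorizes |
| Sampled masks, gradient flow, $\pi^0<1/2$ | memorizes | **exactly unbiased** |
| Sampled masks, gradient flow, $\pi^0>1/2$ | memorizes | prunes nothing, if the mined examples have equal margins |

## 2. Related works

**Debiased subnetworks.** Mask learning is used to improve out-of-distribution accuracy in [1–4]. The theoretical examples in [1, 2] compare given classifiers or masks. We determine which mask is learned from finitely many bias-conflicting examples.

**Reweighting and implicit bias.** When a linear classifier is trained on separable data, the exponential and logistic losses give the same limiting direction [7]. The effect of importance weights also fades during training [6]. For sampled masks, we show that the sample requirements of the two losses differ exponentially.

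**Training with noise.** The closest work is by Hayou et al. [8], who identify an implicit regularizer for Bernoulli masks in least squares. Baldassi et al. [9] study stochastic binary weights by simulation and the replica method, and observe that their distribution concentrates during training. HaoChen et al. [11] prove sparse recovery under label noise and explain it by a preference for parameters with small noise variance. Their target interpolates the data, whereas our flow succeeds by stopping far above the minimum training loss. To our knowledge, ours is the first exact-recovery threshold for gradient flow on Bernoulli masks without a penalty.

**Techniques.** The factorization of the noisy exponential loss is from [10]. Treating reparameterized training as a mirror flow is standard [12, 13]. Chatterji and Long [14] show that per-example losses stay comparable in dimension at least of order $n^2\log n$. We need a time-averaged statement of this kind for a nonconvex flow, with $n$ nearly as large as $D$.

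## 3. Theoretical insights

### 3.1 Problem setup

As in [1], an input consists of an invariant feature equal to the label $Y$ and spurious features $Z_{sp}\in\{\pm1\}^D$. Put $z=YZ_{sp}$. Its coordinates are independent, and equal $1$ with probability $p\in(1/2,1)$ in training and $1/2$ at test time.

The frozen weights are $(a,w,\dots,w)$, where $a>0$ and $0<w\le\frac12\log\frac p{1-p}$. Pretraining from a symmetric start gives weights of this form [1, Proposition 1]. A mask $(m_{inv},m)$ has margin
$$y(m,z)=a\,m_{inv}+w\langle m,z\rangle .$$
The mask entries are independent Bernoulli variables, whose means $(\pi_{inv},\pi)$ are sigmoids of logits $\theta$. The test error is $\frac12\mathbb E[1-\operatorname{sgn}y]$. It is zero for the *invariant mask* $(1,0,\dots,0)$.

The mined examples $z_1,\dots,z_n$ are independent training examples conditioned on being misclassified by the unpruned model. Let $b_s=\langle\mathbf 1,z_s\rangle<-a/w$. Each decrease of $b_s$ by $2$ multiplies its probability by at most $(1-p)/p$. We assume $n\le D/\log^5D$, so with probability $1-o(1)$,
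$$-\log^2D\le b_s<-a/w\qquad\text{for all }s. \tag{1}$$
We condition on any such values. The $z_s$ are then independent, and uniform given their sums.

For an upweighting factor $\lambda>0$, the objective is
$$L=\frac\lambda n\sum_{s=1}^n\mathbb E_m\,\ell(y(m,z_s))+\mathbb E_{m,z}\,\ell(y(m,z)). \tag{2}$$
The last expectation is over the training distribution and represents the abundant biased data. The loss is either cross-entropy, $\ell(y)=\log(1+e^{-y})$, or exponential, $\ell(y)=e^{-y}$. We omit the sparsity and alignment terms of DCWP in order to isolate the effect of sampling.

The logits follow gradient flow on $L$, and all keep probabilities start at $\pi^0\in(0,1)$. *Soft masks* are the variant in which the mask is replaced by its mean.

Throughout, $p,a,w,\lambda,\pi^0$ and $\epsilon$ are fixed while $D\to\infty$. The constants $c,C>0$ may depend on them and may change from line to line.

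### 3.2 Memorization and exact debiasing

Let $R=D/(n\log D)\ge\log^4D$. A mask distribution *memorizes* if, with probability $1-o(1)$ over the mask,
$$\langle m,z_s\rangle\ge cR\qquad\text{for every }s.$$
The retained spurious features alone then classify all mined examples with a large margin.

**Theorem 1.** (Memorization) *With probability $1-o(1)$ over the data, each of the following memorizes and has test error $1/2-o(1)$:*

*(a) gradient flow with sampled masks and cross-entropy, at all sufficiently large times;*

*(b) gradient flow with soft masks and either loss, at all sufficiently large times;*

*(c) every minimizer of (2) over keep probabilities in $[0,1]^{D+1}$, for either loss.*

The remaining case is gradient flow with sampled masks and the exponential loss. Define
$$\kappa=\tanh\frac w2,\qquad \gamma=pe^{-w}+(1-p)e^w<1,\qquad \lambda_*=\frac{1-\gamma}{\cosh w-1},$$
$$\rho=\kappa\min\Big\{1-2\pi^0,\ 1-\frac{\lambda_*}\lambda\Big\},\qquad I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

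**Theorem 2.** (Sharp threshold for exact debiasing) *Use sampled masks and the exponential loss, with $\lambda>\lambda_*$ and $\epsilon>0$. Each statement holds with probability $1-o(1)$.*

*(a) If $\pi^0<1/2$ and $n\ge(1+\epsilon)\log D/I(\rho)$, the flow converges to the invariant mask.*

*(b) For almost every $\pi^0<1/2$, if $n\le(1-\epsilon)\log D/I(\rho)$, the flow does not converge to the invariant mask.*

*(c) If $\pi^0>1/2$ and $n\ge(1+\epsilon)\log D/I(\kappa(2\pi^0-1))$, then at some time all $\pi_i$ are $1-o(1)$. If the $b_s$ are all equal, the flow converges to the unpruned model, which misclassifies every mined example.*

When $w=\frac12\log\frac p{1-p}$, we have $\lambda_*=2\sqrt{p(1-p)}<1$, so every $\lambda\ge1$ qualifies. For this $w$ with $p=0.99$, $\pi^0=0.2$ and $\lambda\ge1$, the threshold is about $8\log D$. Upweighting beyond $\lambda_*/(2\pi^0)$ does not lower the threshold.

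The equal-margin condition in (c) holds if one keeps only the errors nearest to the decision boundary. These carry at least a fraction $2-1/p$ of the error probability.

## 4. Decoupling of the mask dynamics

This section explains Theorem 2 and states the tools used in the appendix. Let $Z$ be the matrix with rows $z_s$, and put
$$r=\frac1n\sum_sz_s,\qquad \Gamma=\max_sb_s-\min_sb_s\le\log^2D.$$

**Lemma 1.** (Mined examples) *With probability $1-o(1)$, uniformly in $s$:*

*(i) $\|r\|_\infty\le C\sqrt{\log D/n}$;*

*(ii) $\|Z^\top x\|_2^2\ge\frac D2\|x\|_2^2$ for all $x\in\mathbb R^n$;*

*(iii) $\langle z_s,r\rangle=(1+o(1))D/n$, and hence $\|r\|_2^2=(1+o(1))D/n$;*

*(iv) $\big|\sum_{i\in J}(z_{si}-r_i)\big|\le\Gamma+C\sqrt{|J|\log D}$ for every set of the form $J=\{i:r_i>x\}$.*

**Sampling as a concave penalty.** Define
$$v_i=\frac w2+\operatorname{artanh}\big(\kappa(2\pi_i-1)\big)\in(0,w),\qquad A(v)=\log\frac{\cosh(w/2)}{\cosh(v-w/2)}.$$
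For $z=\pm1$ we have $1-\pi_i+\pi_ie^{-wz}=e^{A(v_i)-zv_i}$. The exponential objective therefore equals $S_{inv}(\lambda S_{bc}+S_{ba})$, where $S_{inv}=1-(1-e^{-a})\pi_{inv}$ and
$$S_{bc}=e^{\sum_iA(v_i)}\,\frac1n\sum_se^{-\langle z_s,v\rangle},\qquad S_{ba}=\prod_i\big(1-(1-\gamma)\pi_i\big). \tag{3}$$
The function $A$ is concave, vanishes at $0$ and $w$, and peaks at keep probability $1/2$. It is a barrier between pruning a weight and keeping it. Jensen's inequality gives
$$\log S_{bc}\ge\sum_i\big(A(v_i)-r_iv_i\big). \tag{4}$$

**Mirror coordinates.** As a function of the logit, $v$ satisfies
$$v'(\theta)=\frac{\sinh w}{2(\cosh\theta+\cosh w)}.$$
Put $\eta=\int_0^\theta d\vartheta/v'(\vartheta)=2(\sinh\theta+\theta\cosh w)/\sinh w$, and write $v=V(\eta)$. Then $V'(\eta)=v'(\theta)^2$, which gives the following properties.

- $V'(\eta)\asymp(1+|\eta|)^{-2}$ and $|V''|\le CV'$.
- $V$ is convex on $(-\infty,0]$, and $V(-\eta)=w-V(\eta)$.
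- For $\eta\le0$, both $V(\eta)$ and the keep probability are of order $(1+|\eta|)^{-1}$.

Replace the training time $\tau$ by $t=\int\lambda S_{inv}S_{bc}\,d\tau$. For fixed $D$ the integrand lies between positive constants, so limits are unchanged. Differentiating (3) gives
$$\dot\eta_i=\sum_sq_sz_{si}+H_t(v_i),\qquad H_t(v)=\tanh(v-w/2)+\omega(t)h(v). \tag{5}$$
Here $q_s\propto e^{-\langle z_s,v\rangle}$ is a probability vector, $\omega=S_{ba}/(\lambda S_{bc})$, and $h(v)=-\frac d{dv}\log(1-(1-\gamma)\pi(v))$. The function $h$ is smooth and positive on $[0,w]$, with $h(0)=\kappa\lambda_*$.

The invariant logit grows at rate at least $(1-e^{-a})\pi_{inv}(1-\pi_{inv})$, so $\pi_{inv}\to1$ in every case.

Suppose $S_{bc}\ge1$ on $[0,T]$. Then $\omega\le1/\lambda$, so $|\dot\eta_i|\le C$ and $\pi_i\ge c/(1+t)$. By (3),
$$\omega(t)\le\lambda^{-1}e^{-cD/(1+t)}\qquad\text{on }[0,T]. \tag{6}$$

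**A decoupled flow.** Keep the same function $\omega(t)$, but replace $q$ by the uniform vector $u$:
$$\dot{\hat\eta}_i=r_i+H_t(\hat v_i),\qquad \hat v_i=V(\hat\eta_i),\qquad \hat\eta_i(0)=\eta^0. \tag{7}$$
Here $\eta^0$ and $v^0$ denote the initial values. While $\omega$ is negligible, weight $i$ moves towards being kept exactly when $r_i>\kappa(1-2\pi^0)$. Each feature is thus judged by its own empirical correlation, as in marginal screening [15], and features cannot cooperate to memorize. The next result transfers this behavior to the true flow.

**Proposition 1.** (Decoupling) *Assume Lemma 1(ii), and let $S_{bc}\ge1$ on $[0,T]$. Suppose that for a constant $c_0>0$ and some $t_0\ge0$,*
$$|\hat\eta_i|\ge c_0(1+t)\quad\text{and}\quad\hat\eta_i\dot{\hat\eta}_i\ge0\qquad\text{for all }i\text{ and all }t\in[t_0,T].$$
*For a sufficiently large constant $C$, define*
$$g(t)=\max_s|\langle z_s-r,\hat v(t)\rangle|,\qquad \beta=e^{C(1+t_0)}\Big(\frac nD\int_0^Tg\Big)^{1/2}.$$
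*If $\beta<c_0/2$, then $\|\eta-\hat\eta\|_\infty\le\beta(1+t)$ on $[0,T]$.*

## 5. Conclusion

In the model of [1], mask sampling prevents memorization under the exponential loss but not under cross-entropy. From a keep probability below $1/2$, it recovers the unbiased subnetwork at a sharp logarithmic sample size.

The results concern exact gradients of the expected loss, which (3) makes computable in $O(nD)$ time for the exponential loss. They do not cover one-sample gradient estimates at a fixed step size, deep networks, or the full penalized DCWP objective. In Theorem 2(c), the limit for unequal margins remains open.

# Appendix

We first prove the two theorems, then Proposition 1, and finally Lemma 1. All of Section A takes place on the event of Lemma 1.

## A. Proofs

### A.1 Proof of Theorem 1

Dots in this subsection refer to the original training time. Since $R\ge\log^4D$, polynomial factors in $D$ can be absorbed into $e^{-cR}$.

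**A memorizing point near the initialization.** Let $\pi^*=\pi^0\mathbf 1+c_1\sqrt{n/\log D}\;r$. By Lemma 1(i), a small constant $c_1$ ensures $\pi_i^*\in[\pi^0/2,(1+\pi^0)/2]$. By (1) and Lemma 1(iii),
$$\langle z_s,\pi^*\rangle\ge M:=\frac{c_1D}{2\sqrt{n\log D}},\qquad \|\pi^*-\pi^0\mathbf 1\|_2^2\le\frac{CD}{\log D}.$$
Note that $M^2/D\asymp R$ and $cR\le M\le D$.

Choose $\psi$ with $\psi''(x)=(x(1-x))^{-2}\ge16$, and set
$$\Psi=\sum_i\big[\psi(\pi_i^*)-\psi(\pi_i)-\psi'(\pi_i)(\pi_i^*-\pi_i)\big]\ge8\|\pi-\pi^*\|_2^2 .$$
The flow is $\dot\pi_i=-\partial_{\pi_i}L/\psi''(\pi_i)$. Therefore
$$\dot\Psi=\langle\nabla_\pi L,\pi^*-\pi\rangle,\qquad\Psi(0)\le CD/\log D. \tag{8}$$

**Small loss implies memorization.** Both losses are at most $e^{-y}$, and at least $e^{-y}/2$ for $y\ge0$. If $L\le e^{-cR}$ for sampled masks, Markov's inequality gives
$$\Pr_m\big(\exists s:\langle m,z_s\rangle\le c'R\big)\le\frac{nL}{\lambda\,\ell(a+wc'R)}=o(1)$$
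for a small constant $c'$. Every other mask retains at least $c'R$ spurious features. At test time their sum is symmetric, and it lies in $[-a/w,a/w]$ with probability $O(R^{-1/2})$. The test error is therefore $1/2-o(1)$.

**Part (a).** As long as $\Psi\le\Psi(0)+1$, we have $\|\pi-\pi^*\|_1=o(D)$, and hence $\sum_i\pi_i(1-\pi_i)\ge cD$. Fix $s$ and write
$$N=\langle m,z_s\rangle,\quad\mu=\mathbb EN,\quad y=y(m,z_s),\quad f_s=\mathbb E|\ell'(y)|,\quad\chi_s=\mathbb E\ell''(y).$$
Let $y^{i,1}$ and $y^{i,0}$ be the margin with $m_i$ set to $1$ and to $0$. Since $|\ell'''|\le\ell''$, the function $\ell''$ changes by a bounded factor within distance $w$ of $y$. Consequently
$$\partial_{\pi_i}\mathbb E\ell(y)=\mathbb E[\ell(y^{i,1})-\ell(y^{i,0})]=-wz_{si}f_s+O(\chi_s),$$
$$\mathbb E[(N-\mu)\ell'(y)]=\sum_i\pi_i(1-\pi_i)z_{si}\,\mathbb E[\ell'(y^{i,1})-\ell'(y^{i,0})]\ge cD\chi_s .$$

We now use $-1\le\ell'<0$, which fails for the exponential loss. By Hoeffding's inequality,
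$$\mathbb E[(N-\mu)\ell'(y)]\le Mf_s+D\Pr(\mu-N>M)\le Mf_s+e^{-cR}.$$
Thus $\chi_s\le CMf_s/D+e^{-cR}$, and
$$\langle\nabla_\pi\mathbb E\ell(y),\pi^*-\pi\rangle\le-wf_s\big(M-\mu-o(M)\big)+e^{-cR}.$$
If $\mu\le M/2$, the right side is at most $-f_s+e^{-cR}$. If $\mu>M/2$, then $f_s\le\Pr(N\le M/4)+e^{-wM/4}\le e^{-cR}$, and the same bound holds with a smaller $c$.

The second term of (2) is at most $\prod_i(1-(1-\gamma)\pi_i)\le e^{-cD}$. Each of its partial derivatives is a difference of two such expectations, and so is also $O(e^{-cD})$. Finally, $\ell(y)\le2(1+|y|)|\ell'(y)|$ gives $\mathbb E\ell(y)\le CDf_s$. Substituting these bounds in (8) yields
$$\dot\Psi\le-cL/D+e^{-c_2R}$$
for a constant $c_2>0$.

If $L$ stayed above $e^{-c_2R/2}$, then $\Psi$ would decrease forever at a rate bounded away from zero. This contradicts $\Psi\ge0$. Hence $L$ reaches this level, and it stays below it by monotonicity. Part (a) follows.

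**Part (b).** For soft masks, $L$ is convex in $\pi$. By Jensen's inequality, for any $\pi_{inv}$ its value at $\pi^*$ is at most
$$\lambda e^{-wM}+\prod_i\big(1-(1-\gamma)\pi_i^*\big)\le e^{-cM}.$$
Now (8) gives $\dot\Psi\le e^{-cM}-L$, so eventually $L\le2e^{-cM}$. This forces $\langle\pi,z_s\rangle\ge c'M$ for all $s$, and therefore $\|\pi\|_2\ge c'M/\sqrt D\to\infty$. Since $\|\pi\|_\infty\le1$, the Berry–Esseen theorem gives test error $1/2-o(1)$.

**Part (c).** By Hoeffding's inequality, some mask drawn from $\pi^*$ satisfies $\|m\|_1\ge cD$ and $\langle m,z_s\rangle\ge M/2$ for all $s$. Its objective value is at most $\lambda e^{-wM/2}+\gamma^{cD}\le e^{-cR}$. Every minimizer has loss at least as small, and so memorizes. ∎

### A.2 Proof of Theorem 2

By scalar comparison in (7), $\hat v_i$ is a nondecreasing function of $r_i$. Write
$$\hat v=\hat v_{\min}\mathbf 1+\int_{\hat v_{\min}}^{\hat v_{\max}}\mathbf 1_{\{i:\hat v_i>x\}}\,dx.$$
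Lemma 1(iv) applies to each set in this integral, so
$$g\le\Gamma\hat v_{\max}+C\sqrt{\log D}\int_{\hat v_{\min}}^{\hat v_{\max}}\big|\{i:\hat v_i>x\}\big|^{1/2}dx. \tag{9}$$

Suppose that the hypotheses of Proposition 1 on $S_{bc}$ and $\hat\eta$ hold with $t_0=0$. Then all $\hat\eta_i$ have the same sign, and $V'\le C(1+t)^{-2}$ between any two of them. Grönwall's inequality gives $|\hat\eta_i-\hat\eta_j|\le Ct\|r\|_\infty$, and hence $\hat v_{\max}-\hat v_{\min}\le C\|r\|_\infty/(1+t)$. For $T\le D^2$, Lemma 1(i) and (9) yield
$$\beta^2\le\frac{Cn\Gamma}D\int_0^T\hat v_{\max}\,dt+C\sqrt{\frac nD}\log^2D. \tag{10}$$
The last term is $O(\log^{-1/2}D)$.

Each column of $Z$ consists of independent signs with means $b_s/D$. By (1), its law has density $1+o(1)$ with respect to the uniform law. For fixed $x\in(0,1)$, the standard binomial estimates give
$$\frac cn\,e^{-nI(x)}\le\Pr(\pm r_i>x)\le2e^{-nI(x)}. \tag{11}$$

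**Part (a).** By (11) and a union bound, $\max_ir_i\le\rho-\delta$ with probability $1-o(1)$, for some constant $\delta>0$.

Let $T\le D^2$ be maximal such that all $v_i\le v^0+\delta/4$ on $[0,T]$. On this interval, concavity gives
$$A(v_i)\ge v_iA'(v_i)=v_i\tanh(w/2-v_i)\ge(\rho-\delta/4)v_i.$$
Hence $S_{bc}\ge1$ by (4), and (6) applies.

For $t\le\sqrt D$ we have $\omega=o(1)$. The drift in (7) is then at most $r_i-\kappa(1-2\pi^0)+o(1)\le-\delta/2$ whenever $\hat v_i\le v^0$. For $t\ge\sqrt D$, the coordinates have reached $\hat v_i=o(1)$. There the drift is at most
$$r_i-\kappa+\kappa\lambda_*/\lambda+o(1)\le-\delta/2. \tag{12}$$
So $\dot{\hat\eta}_i\le-\delta/2$ throughout $[0,T]$.

Since $\eta^0<0$, we may take $t_0=0$, and $\hat v_{\max}\le C/(1+t)$. By (10), $\beta=o(1)$. Proposition 1 gives
$$\eta_i(t)\le\eta^0+o(1)-\delta t/4\qquad\text{on }[0,T].$$
The constraint defining $T$ is therefore never attained. Thus $T=D^2$ and $\|v(T)\|_1\le C/D$.

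Whenever $\|v\|_1\le C/D$, we have $\|q-u\|_1=O(1/D)$ and $\omega\le1/\lambda$. The bound (12) then holds for the true drift (5). So this region is never left, and every $\eta_i\to-\infty$.

**Part (b).** Let $J=\{i:r_i>\rho\}$ and $K=|J|$. By (11), $\mathbb EK\ge cD^\epsilon/\log D$. Negative association (Section B) gives $\operatorname{Var}K\le\mathbb EK$. Hence $K\ge D^{\epsilon/2}$ with probability $1-o(1)$. Suppose, for a contradiction, that the flow converges to the invariant mask.

If $\rho=\kappa(1-\lambda_*/\lambda)$, then (5) gives $\dot\eta_i\to r_i-\rho>0$ for $i\in J$. This contradicts $\eta_i\to-\infty$.

Otherwise $\rho=\kappa(1-2\pi^0)$. By the Borel–Cantelli lemma, for almost every $\pi^0$ there is $c>0$ such that $|\rho-j/k|\ge ck^{-3}$ for all integers $j$ and $k\ge1$. In particular $|r_i-\rho|\ge cn^{-3}$.

The quantity $\lambda S_{bc}+S_{ba}$ is nonincreasing along the flow and tends to $\lambda+1$. Since $S_{ba}\le1$, we have $S_{bc}\ge1$ at all times. Set $T=D/K^{3/4}\ge D^{1/4}$. By (6), $\omega=o(n^{-3})$ on $[0,T]$, so
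$$\dot{\hat\eta}_i=r_i-\rho+\big[\tanh(\hat v_i-w/2)-\tanh(v^0-w/2)\big]+o(n^{-3}).$$
The bracket has the sign of $\hat\eta_i-\eta^0$. Thus $\hat\eta_i$ increases for $i\in J$ and decreases otherwise, with speed at least
$$cn^{-3}+c\min\{1,|\hat\eta_i-\eta^0|\}.$$
The hypothesis on $\hat\eta$ in Proposition 1 therefore holds with $t_0=C\log(2n)=O(\log\log D)$.

For $t\ge t_0$ we have $\|\hat v-w\mathbf 1_J\|_\infty\le C/(1+t)$, and (9) gives
$$g\le C\Big(\Gamma+\sqrt{K\log D}+\frac{\sqrt{D\log D}}{1+t}\Big).$$
For $t\le t_0$, it gives $g\le C\sqrt{D\log D}$. Hence
$$\beta^2\le(\log D)^C\big(K^{-1/4}+D^{-1/2}\big)=o(1).$$
By Proposition 1, $\|v(T)-w\mathbf 1_J\|_1\le CD/T=CK^{3/4}$. Since $A(0)=A(w)=0$ and $|A'|\le1$, equation (3) and Lemma 1(iv) give
$$\log S_{bc}(T)\le CK^{3/4}-w\min_s\sum_{i\in J}z_{si}\le-w\rho K+o(K)<0.$$
This contradicts $S_{bc}\ge1$.

**Part (c).** Put $\rho'=\kappa(2\pi^0-1)$. By (11), $\min_ir_i\ge-\rho'+\delta$ with probability $1-o(1)$, for some constant $\delta>0$. Let $T_1=D^2$ if $\Gamma=0$, and $T_1=D/(n\log^3D)$ otherwise.

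Let $T\le T_1$ be maximal such that all $v_i\ge v^0-\delta/4$ on $[0,T]$. On this interval $A(v_i)\ge(\rho'-\delta/4)(w-v_i)$, so (4) and (1) give
$$\log S_{bc}\ge-w\langle r,\mathbf 1\rangle>0.$$
Since $\omega h\ge0$, we have $\dot{\hat\eta}_i\ge\delta$. Also $\eta^0>0$, so we may take $t_0=0$, and (10) gives $\beta=o(1)$. Proposition 1 yields $\eta_i\ge\eta^0-o(1)+\delta t/2$. Thus $T=T_1$, and $\pi_i(T)\ge1-C/T=1-o(1)$.

If $\Gamma=0$, then $\|w\mathbf 1-v(T)\|_1\le C/D$. In this region, equality of the $b_s$ gives $\|q-u\|_1=O(1/D)$, so $\dot\eta_i\ge r_i+\kappa-o(1)\ge\delta/2$. The region is never left, and every $\eta_i\to\infty$. ∎

### A.3 Dynamics of the example weights

*Proof of Proposition 1.* Put $\xi=\eta-\hat\eta$, and work on the maximal initial interval of $[0,T]$ on which $\|\xi\|_\infty\le c_0(1+t)/2$. By (6), both drifts are bounded and $H_t$ is $C$-Lipschitz. Between $\eta_i$ and $\hat\eta_i$ we therefore have
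$$c(1+t)^{-2}\le V'\le k(t):=C\big(\mathbf 1_{t\le t_0}+(1+t)^{-2}\big),\qquad\int_0^\infty k\le C(1+t_0).$$

Define $B=\sum_i\int_{\hat\eta_i}^{\eta_i}(V(x)-\hat v_i)\,dx$. The two bounds on $V'$ imply
$$\|\xi\|_2^2\le C(1+t)^2B,\qquad\|v-\hat v\|_2^2\le2kB. \tag{13}$$
Differentiation gives
$$\dot B=\langle v-\hat v,\dot\xi\rangle+\sum_i\dot{\hat\eta}_i\big[v_i-\hat v_i-V'(\hat\eta_i)\xi_i\big].$$

For $t\ge t_0$, every term of the last sum is nonpositive. Indeed, $\hat\eta_i$ moves left where $V$ is convex and right where $V$ is concave, and $\eta_i$ lies on the same side of zero. For $t\le t_0$, the sum is at most $CB$, because $|V''|\le CV'$.

For the first term, use
$$\dot\xi=Z^\top(q-u)+H_t(v)-H_t(\hat v). \tag{14}$$
The vector $q$ gives larger weights to smaller margins, so $\langle Zv,q-u\rangle\le0$. Moreover,
$$-\langle Z\hat v,q-u\rangle=-\sum_sq_s\langle z_s-r,\hat v\rangle\le g.$$
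The $H_t$ terms contribute at most $CkB$ by (13). Altogether $\dot B\le g+CkB$, and hence
$$B\le B_*:=e^{C(1+t_0)}\int_0^Tg.$$

It remains to pass from this Euclidean estimate to individual coordinates. Let $\Lambda(t)=\int_0^t(q-u)$. Integrating (14) and applying (13) gives $\|Z^\top\Lambda\|_2\le C(1+t)\sqrt{B_*}$. By Lemma 1(ii),
$$\|Z^\top\Lambda\|_\infty\le\|\Lambda\|_1\le\sqrt n\,\|\Lambda\|_2\le C(1+t)\sqrt{nB_*/D}.$$
Integrating the $i$-th coordinate of (14) now gives
$$|\xi_i(t)|\le C(1+t)\sqrt{nB_*/D}+C\int_0^tk\,|\xi_i|.$$
Grönwall's inequality yields $|\xi_i|\le\beta(1+t)$. Since $\beta<c_0/2$, the maximal interval is all of $[0,T]$. ∎

## B. Properties of the mined examples

We use the following facts from [16]. A uniformly permuted vector is negatively associated, and so is a union of independent such vectors. For nonnegative functions of disjoint sets of these coordinates, all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

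Let $z$ be a uniform sign vector with a prescribed sum. Split $x$ into its positive and negative parts, and apply Cauchy–Schwarz, the preceding inequality and Hoeffding's lemma. This gives
$$\mathbb Ee^{\langle x,z-\mathbb Ez\rangle}\le e^{\|x\|_2^2}. \tag{15}$$

*Proof of Lemma 1.* (i) Apply Hoeffding's inequality to each column and take a union bound.

(ii) We use [17, Theorem 5.58]. It concerns $n\le d$ independent isotropic vectors in $\mathbb R^d$, each of norm $\sqrt d$, with uniformly bounded sub-Gaussian norms. With probability at least $1-2e^{-cx^2}$, their matrix has least singular value at least $\sqrt d-C\sqrt n-x$.

The vectors $z_s-\mathbb Ez_s$ are the projections of the $z_s$ onto $\mathbf 1^\perp$, and have squared norm $D-b_s^2/D$. After rescaling by $1+o(1)$, they are isotropic in $\mathbf 1^\perp$ by exchangeability, and sub-Gaussian by (15). Take $d=D-1$ and $x=D^{1/4}$. Projection does not increase norms, so (ii) follows.

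(iii) Condition on $z_s$. The sum $\sum_{s'\ne s}\langle z_s,z_{s'}\rangle$ has mean at most $n\log^4D/D$ in absolute value. By (15), it deviates from its mean by at most $C\sqrt{nD\log D}=o(D)$, except with probability $D^{-2}$. Add $\|z_s\|_2^2=D$, divide by $n$, and take a union bound.

(iv) Fix $s\ne s'$, and condition on $z_s+z_{s'}$ and on all other rows. This determines $r$ and all the sets $J$, of which there are at most $n+2$. On the coordinates where the two rows disagree, $(z_s-z_{s'})/2$ is a uniform sign vector with sum $(b_s-b_{s'})/2$. By (15),
$$\Big|\sum_{i\in J}(z_{si}-z_{s'i})\Big|\le\Gamma+C\sqrt{|J|\log D}$$
except with probability $D^{-4}$. Take a union bound over $s,s',J$, and average over $s'$. ∎

## References

[1] G. Y. Park, S. Lee, S. W. Lee, J. C. Ye. Training debiased subnetworks with contrastive weight pruning. CVPR, 2023.

[2] D. Zhang, K. Ahuja, Y. Xu, Y. Wang, A. Courville. Can subnetwork structure be the key to out-of-distribution generalization? ICML, 2021.

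[3] I. L. De Moura Matos, A. D. Sad Saoud, E. Iakovleva, V. P. Pastore, E. Tartaglione. Bias in, bias out? Finding unbiased subnetworks in vanilla models. arXiv:2603.05582.

[4] P. Sazdar, M. Tavassolipour, R. Hosseini. Domain-aware pruning: Sparsity and domain generalization via regularized probabilistic masking. arXiv:2608.08624.

[5] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[6] J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.

[7] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[8] S. Hayou, B. He, G. K. Dziugaite. Probabilistic fine-tuning of pruning masks and PAC-Bayes self-bounded learning. arXiv:2110.11804.

[9] C. Baldassi et al. On the role of synaptic stochasticity in training low-precision neural networks. arXiv:1710.09825.

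[10] L. van der Maaten, M. Chen, S. Tyree, K. Weinberger. Marginalizing corrupted features. arXiv:1402.7001.

[11] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT, 2021.

[12] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[13] T. Jacobs, R. Burkholz. Mask in the mirror: Implicit sparsification. arXiv:2408.09966.

[14] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.

[15] J. Fan, J. Lv. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. B, 2008.

[16] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
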